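\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\LS}{\hat\rho_{\rm LS}}
\newcommand{\PLS}{\hat\rho_{\rm PLS}}

\title{A simple derivation of the asymptotic risks of\\ least squares estimators in quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting the least squares estimator onto the set of states greatly reduces its error at low rank. Acharya, Kypraios and Gu\c{t}\u{a} quantified this effect by deriving the asymptotic risks of both estimators for the covariant measurement. Here we prove their formulas by a simpler route. The least squares error is coupled directly to a Wishart matrix, and the projection is analysed through the fact that the positive and negative parts of a matrix have product zero. No Weingarten calculus, central limit theorem, universality theorem or eigenvector expansion is needed. The results hold for all ranks $r$, in the joint limit of large dimension $d$ and sample size $N\gg r^2d$.
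\end{abstract}

\section{Introduction}

Linear inversion, or least squares (LS), is the most elementary way of estimating a quantum state from measurement data. Its output need not be positive, and replacing it by the nearest density matrix gives the projected least squares (PLS) estimator. The projection is cheap to compute \cite{SGS}, and estimators of this kind adapt to the unknown rank of the state \cite{BGK,XK,GKKT}.

These error bounds do not identify the constants. The main original result of Acharya, Kypraios and Gu\c{t}\u{a} \cite[Sections 4.3 and 8.1]{AKG} does so for the covariant measurement and states with $r$ equal non-zero eigenvalues. The LS error follows the semicircle law and has Frobenius risk about $d^2/N$. At low rank, PLS has Frobenius risk about $6rd/N$ and Bures risk about $2r\sqrt{d/N}$. Earlier, Zhu and Englert \cite{ZE} had used the semicircle law to predict trace-norm errors, and Scholten and Blume-Kohout \cite{SB} had found the equation for the eigenvalue cut-off in an isotropic Gaussian model.

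The derivation in \cite{AKG} computes the covariances of the matrix elements by Weingarten calculus, takes a central limit, and invokes two universality theorems. It then rotates the estimator into approximately block diagonal form, truncates it, and rotates back. Some steps are heuristic, including the passage from the semicircle law to the operator norm. We know of no later proof.

In this paper we replace that chain by two lemmas, both valid at finite $N$. The only random matrix input to the asymptotic theory is the classical limit theorem for a Wishart matrix.

In Section~\ref{sec.ls} we generate each measurement outcome by lengthening one coordinate of a Gaussian vector. This puts the rescaled LS error within bounded Frobenius distance of a centred Wishart matrix, and leads to Theorem~\ref{th.ls}. Weighting a Gaussian measure and projecting it to the sphere is a known device \cite{GLTZ}. Nayak and Zhou \cite{NZ} recently used Gaussian structure outside the support of the state to obtain sample complexities up to constants.

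Section~\ref{sec.pls} deals with PLS. The block form of its error follows from the exact identity \eqref{eq.key}, and gives the risks in Theorem~\ref{th.pls}. Theorems~\ref{th.ls} and~\ref{th.pls} together are the precise form of the result of \cite{AKG}. Along the way we prove the concentration bound for PLS which \cite[Theorem 8.1]{AKG} quotes from \cite{GKKT}.

\section{Quantum tomography}

Let $\Pi$ be the projection onto the first $r$ coordinates of $\mathbb{C}^d$, and let $Q=1-\Pi$. Unless stated otherwise, the true state is $\rho=\Pi/r$. Scalars stand for multiples of the identity, and $[X]_+$ is the positive part of a selfadjoint matrix $X$.

The covariant measurement returns a one dimensional projection $P$, whose density with respect to the uniform measure is $d\Tr(\rho P)$. From independent outcomes $P_1,\dots,P_N$ one forms
\[
\LS=\frac1N\sum_{i=1}^N\big((d+1)P_i-1\big),\qquad
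\PLS=\underset{\tau\geq0,\ \Tr\tau=1}{\arg\min}\ \|\LS-\tau\|_2 .
\]
We write $H=\LS-\rho$ and $\Delta=\PLS-\rho$ for the two errors, and put
\[
s=\sqrt{d/N},\qquad W=\frac Hs=\begin{pmatrix}A&B\\B^*&C\end{pmatrix},
\]
where the blocks refer to the ranges of $\Pi$ and $Q$.

\subsection{Error functions}

A risk is the expectation of an error function. We use the squared Frobenius norm $\|\cdot\|_2^2$, the trace norm $\|\cdot\|_1$, the operator norm $\|\cdot\|$, and the squared Bures distance
\[
D_B(\tau,\rho)^2=2-2\Tr\sqrt{\sqrt\rho\,\tau\sqrt\rho}.
\]
Limits are taken along sequences of triples $(r,d,N)$, and random variables converge in probability. Since the results hold along every sequence in the stated regime, they include the case where first $N$ and then $d$ tends to infinity.

\section{The least squares estimator}\label{sec.ls}

Let $z_1,\dots,z_N$ be independent standard complex Gaussian vectors in $\mathbb{C}^d$, so that $\E z_iz_i^*=1$. Put
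\[
W_z=\frac1{\sqrt{Nd}}\sum_{i=1}^N(z_iz_i^*-1),\qquad w(x)=\frac1{2\pi}\sqrt{4-x^2}\quad(|x|\leq2).
\]
We use the following classical facts. If $d\to\infty$ and $N/d\to\infty$, then for every continuous $f$,
\begin{equation}\label{eq.wishart}
\frac1d\Tr f(W_z)\to\int f(x)w(x)\,dx,\qquad \|W_z\|\to2,\qquad \E\|W_z\|^4=O(1).
\end{equation}
The first goes back to \cite{BY}. For the two limits in the complex case see \cite[Chapter 6]{AS} and \cite[Section 2]{CNY}. The moment bound follows from \cite[Theorem 4.6.1]{V}, applied in $\mathbb{R}^{2d}$.

\subsection{Least squares as a perturbed Wishart matrix}

Take three independent variables: a standard complex Gaussian vector $z$, a uniform index $J\in\{1,\dots,r\}$, and an exponential variable $\xi$ of mean one. Let $y$ be obtained from $z$ by adding $\xi$ to $|z_J|^2$, keeping the phase of $z_J$ and all other coordinates. Set $P=yy^*/\|y\|^2$.

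This operation changes the density of $|z_J|^2$ from $e^{-u}$ to $ue^{-u}$. Hence the density of $y$ with respect to the Gaussian measure is
\[
y^*\rho y=\frac{\|y\|^2}{d}\cdot d\Tr(\rho P).
\]
The length and direction of a Gaussian vector are independent. So $P$ is an outcome of the covariant measurement, and $\|y\|^2$ is an independent ${\rm Gamma}(d+1)$ variable. In particular
\begin{equation}\label{eq.cond}
\E[yy^*\mid P]=(d+1)P,\qquad \E yy^*=1+\rho,
\end{equation}
where the second identity is read off from the construction. Take $N$ independent copies, and put
\[
W_y=\frac1{\sqrt{Nd}}\sum_{i=1}^N(y_iy_i^*-1-\rho).
\]

\begin{lemma}\label{lem.coupling}
We have $W=\E[W_y\mid P_1,\dots,P_N]$. Moreover, $\E\|W-W_y\|_2^4$ and $\E\|W_y-W_z\|_2^4$ are bounded by an absolute constant.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq.cond}. The two differences are $(Nd)^{-1/2}$ times sums of $N$ independent copies of the centred matrices
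\[
(d+1-\|y\|^2)P\qquad\text{and}\qquad Y=yy^*-zz^*-\rho .
\]
Since $\|y-z\|^2\leq\xi$ and $\|y\|^2=\|z\|^2+\xi$, we have $\|Y\|_2\leq2\sqrt\xi\,\|y\|+1$. Thus the Frobenius norms of both matrices have fourth moment $O(d^2)$. Finally, for i.i.d.\ centred matrices $Y_i$, expanding the fourth power gives $\E\|\sum_iY_i\|_2^4\leq3N^2\,\E\|Y_1\|_2^4$.
\end{proof}

\emph{Blocks $A$ and $B$.} The variable $\beta=\Tr(\Pi P)=\|\Pi y\|^2/\|y\|^2$ has law ${\rm Beta}(r+1,d-r)$, with $\beta=1$ if $r=d$. Also $\|\Pi P\Pi\|_2^2=\beta^2$ and $\|\Pi PQ\|_2^2=\beta(1-\beta)$. The first two moments of $\beta$ therefore give
\begin{equation}\label{eq.blocks}
\begin{aligned}
d\,\E\|A\|_2^2&=\tfrac{d+1}{d+2}(r+1)(r+2)-\tfrac{(r+1)^2}{r}=r^2+O(r),\\
d\,\E\|B\|_2^2&=\tfrac{d+1}{d+2}(r+1)(d-r),\\
d\,\E(\Tr A)^2&=(d+1)^2\,{\rm Var}\,\beta\leq r+1 .
\end{aligned}
\end{equation}

\subsection{Asymptotic theory of LS}

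\begin{theorem}\label{th.ls}
For all $r,d,N$,
\[
N\,\E\|\LS-\rho\|_2^2=d^2+d-1-1/r .
\]
Let $d\to\infty$ and $N/d\to\infty$, with arbitrary ranks $1\leq r\leq d$. Then \eqref{eq.wishart} holds with $W$ in place of $W_z$, and
\[
\E\|\LS-\rho\|\sim2\sqrt{\frac dN},\qquad \E\|\LS-\rho\|_1\sim\frac{8d^{3/2}}{3\pi\sqrt N}.
\]
\end{theorem}

The first identity is known from \cite{Scott}, and the longer expression in \cite{AKG} reduces to it.

\begin{proof}
\emph{Frobenius risk.} The matrix $(d+1)P-1$ has mean $\rho$ and squared Frobenius norm $d^2+d-1$. Subtract $\|\rho\|_2^2=1/r$.

\medskip
\emph{Eigenvalue distribution and trace-norm risk.} By Lemma~\ref{lem.coupling} and \eqref{eq.wishart}, both $\E\|W\|^4$ and $\E\|W_y\|^4$ are bounded. If $f$ is $1$-Lipschitz, the Hoffman--Wielandt inequality gives
\[
\frac1d\,|\Tr f(W)-\Tr f(W_z)|\leq\frac{\|W-W_z\|_2}{\sqrt d}\to0 .
\]
This proves the semicircle law, which extends to continuous $f$ because $\|W\|$ is bounded in probability. Taking $f(x)=|x|$ gives $\|W\|_1/d\to8/(3\pi)$. The means converge too, since $\|W\|_1/d\leq\|W\|$.

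\medskip
\emph{Operator norm risk.} We show below that
\begin{equation}\label{eq.edge}
\Pr[\|W_y\|\geq u]\to0\qquad\text{for every }u>2.
\end{equation}
Then Jensen's inequality gives $\E\|W\|\leq\E\|W_y\|\leq2+o(1)$, while the semicircle law gives $\E[2-\|W\|]_+\to0$. Together they imply $\E\big|\|W\|-2\big|\to0$, as required. By passing to subsequences, it suffices to prove \eqref{eq.edge} in two cases.

Suppose first that $r\to\infty$. With $h=y-z$ we have $Y+\rho=hy^*+zh^*$, and hence
\[
\E Y^2\leq\E(Y+\rho)^2\leq2\,\E\big(\|y\|^2hh^*+\|h\|^2zz^*\big)\leq2(d+2)\rho+2 .
\]
So $\Tr[(\E Y^2)^2]=O(d^2/r)$. Expanding the fourth power and using $\Tr(Y_1Y_2Y_1Y_2)\leq\Tr(Y_1^2Y_2^2)$, we get
\[
\E\Tr[(W_y-W_z)^4]\leq\frac{N\,\E\|Y\|_2^4+3N^2\Tr[(\E Y^2)^2]}{N^2d^2}=O\Big(\frac1N+\frac1r\Big).
\]
Thus $\|W_y-W_z\|\to0$, and \eqref{eq.edge} follows from \eqref{eq.wishart}.

Suppose now that $r$ is fixed. We take a Schur complement, in the spirit of the theory of finite rank perturbations \cite{BN}. Let $V$ and $Z$ consist of the first $r$ and the last $d-r$ rows of $(y_1,\dots,y_N)$. They are independent, and $Z$ is standard Gaussian. The blocks of $W_y$ satisfy
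\[
\E\|A_y\|_2^2=O(1/d),\qquad B_y=\frac{VZ^*}{\sqrt{Nd}},\qquad 1+sC_y=\frac{ZZ^*}N,
\]
and \eqref{eq.wishart} applies to $C_y$. In particular $u-C_y\geq(u-2)/2$ with probability tending to one. On this event
\[
B_y(u-C_y)^{-1}B_y^*=VKV^*,\qquad K=\frac1{Nd}Z^*(u-C_y)^{-1}Z .
\]
The non-zero eigenvalues of $K$ are those of $d^{-1}(u-C_y)^{-1}(1+sC_y)$. Therefore $\Tr K^2\to0$ and
\[
\Tr K\to m(u):=\int\frac{w(x)}{u-x}\,dx<m(2)=1 .
\]
The columns of $V$ are i.i.d.\ and centred, with covariance $1+1/r$ and bounded fourth moments. Given $Z$, the matrix $VKV^*$ thus has mean $(1+1/r)\Tr K$, and its entries have variance $O(\Tr K^2)$. Consequently
\[
u-A_y-B_y(u-C_y)^{-1}B_y^*\to u-(1+1/r)\,m(u)>0 .
\]
So $u-W_y>0$ with probability tending to one. The same argument applies to $-W_y$, since $w$ is even.
\end{proof}

\emph{Block $C$.} The lower block of $W_z$ is $\sqrt{1-r/d}$ times a matrix of the same form in dimension $d-r$. If $r/d\to c<1$, the Hoffman--Wielandt argument applied to this block gives
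\begin{equation}\label{eq.C}
\frac1d\Tr f(C)\to(1-c)\int f(\sqrt{1-c}\,x)\,w(x)\,dx
\end{equation}
for continuous $f$. This also holds for $c=1$, since then $C$ has size $o(d)$ and $\|C\|\leq\|W\|$.

\section{Projected least squares}\label{sec.pls}

We begin with a deterministic description of the projection. Let $q$ be the cut-off point, defined by $\Tr[\LS-q]_+=1$, and let
\[
\omega=\lambda_{\max}(H)-\lambda_{\min}(H)\leq2\|H\| .
\]
Part (a) of the next lemma is essentially known \cite{SGS,XK,GKKT}. Part (b) is a quantitative version of the block form used in \cite{SB,AKG}.

\begin{lemma}\label{lem.proj}
Let $\rho$ be any state of rank $r$, and $\LS$ any selfadjoint matrix of trace one.

{\rm(a)} We have $\PLS=[\LS-q]_+$ and $0\leq q\leq\lambda_{\max}(H)$. Moreover,
\[
-\omega\leq H-q\leq\Delta\leq\omega,\qquad \|\Delta\|_1\leq2r\omega .
\]

{\rm(b)} Let $\rho=\Pi/r$, and let $T$ be obtained from $H-q$ by replacing its lower diagonal block by the positive part of that block. Then
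\[
\|\Delta-T\|_2^2\leq3r^2\omega^3,\qquad \|\Pi(\Delta-T)\Pi\|\leq r^2\omega^3 .
\]
\end{lemma}

\begin{proof}
\emph{1. Truncation.} The function $u\mapsto\Tr[\LS-u]_+$ is continuous, and strictly decreasing where positive. It is at least one at $u=0$. It is at most one at $u=\lambda_{\max}(H)$, where $\LS-u\leq\rho$. This locates $q$.

Put $\sigma=[\LS-q]_+$ and $M=[q-\LS]_+$, so that $\sigma M=0$. For every state $\tau$,
\[
\Tr[(\LS-\sigma)(\tau-\sigma)]=\Tr[(q-M)(\tau-\sigma)]=-\Tr(M\tau)\leq0 .
\]
Hence $\sigma=\PLS$, and
\begin{equation}\label{eq.key}
\Delta=H-q+M,\qquad \rho M=-\Delta M .
\end{equation}
Since $\LS\geq H$ and $\lambda_{\min}(H)\leq0$, we have $0\leq M\leq q-\lambda_{\min}(H)\leq\omega$. This gives the chain of inequalities in (a). The matrix $\Delta$ is non-negative on $\ker\rho$, so it has at most $r$ negative eigenvalues. As $\Tr\Delta=0$, it follows that $\|\Delta\|_1\leq2r\omega$.

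\medskip
\emph{2. The first $r$ rows and columns.} Here $\Delta-T$ agrees with $M$. For $\rho=\Pi/r$, the identity \eqref{eq.key} reads $\Pi M=-r\Delta M$, and so $\Pi M\Pi=r^2\Delta M\Delta$. This gives the second bound in (b). It also gives $\|\Pi M\|\leq\min(\omega,r\omega^2)$. These rows and columns therefore contribute at most $2r\|\Pi M\|^2\leq2r^2\omega^3$ to $\|\Delta-T\|_2^2$.

\medskip
\emph{3. The lower block.} Let $U_+$ and $U_-$ be the positive and negative parts of $Q(H-q)Q$. By \eqref{eq.key}, the lower block of $\Delta-T$ equals both $Q\sigma Q-U_+$ and $QMQ-U_-$. All four matrices are positive and $U_+U_-=0$. Multiplying the two expressions, we find
\[
\|Q(\Delta-T)Q\|_2^2\leq\Tr(Q\sigma QM)=-\Tr(Q\Delta\Pi M)\leq r\cdot\omega\cdot r\omega^2,
\]
where the equality uses $\sigma M=0$ and $Q\sigma=Q\Delta$.
\end{proof}

\subsection{Concentration bound for PLS}

This subsection is not needed for the asymptotic theory. We consider two further measurement designs. In each, LS is unbiased and is the average of $N$ independent matrices $X_i$ of norm $d$ \cite{GKKT}. For a $2$-design with outcomes $P_i$, we have $X_i=(d+1)P_i-1$ and set $g=2d$. For $n$ qubits measured equally often in the $3^n$ Pauli bases, with outcomes $\bigotimes_jP_{ij}$, we have $X_i=\bigotimes_j(3P_{ij}-1)$ and set $g=3^n\simeq d^{1.6}$.

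\begin{theorem}
For either design, any state $\rho$ of rank $r$, and $0<\delta\leq1$,
\[
\Pr\big[\|\PLS-\rho\|_1\geq\delta\big]\leq d\exp\Big(-\frac{N\delta^2}{38\,g\,r^2}\Big).
\]
\end{theorem}

This is the bound of \cite{GKKT}, stated there with $43$ in place of $38$. We use the same variance estimates. Working with $\omega$ avoids a union bound over the two ends of the spectrum.

\begin{proof}
First, $N^{-1}\sum_i\E X_i^2\leq g$. For a $2$-design this follows from $X_i^2=(d-1)X_i+d$. For Pauli bases $X_i^2=\bigotimes_j\big((3P_{ij}-1)+2\big)$. Expanding the product and taking partial traces of $\E\LS=\rho$ gives
\[
\frac1N\sum_i\E X_i^2=\sum_{S\subseteq\{1,\dots,n\}}2^{n-|S|}\,\rho_S\otimes1\leq3^n,
\]
where $\rho_S$ is the reduced state on $S$.

We use the matrix Bernstein estimate \cite[Lemmas 3.5.1 and 6.6.2]{Tropp}. It states that independent centred selfadjoint $d\times d$ matrices with $\|Y_i\|\leq R$ and $\sum_i\E Y_i^2\leq v$ satisfy
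\[
\E\Tr e^{\theta\sum_iY_i}\leq d\exp\frac{\theta^2v/2}{1-R\theta/3},\qquad0<\theta<3/R .
\]
Apply it to $\pm(X_i-\E X_i)$, with $R=2g$ and $v=Ng$. By Cauchy--Schwarz, the same bound holds for $\E e^{\theta N\omega/2}$. Take $a=\delta/(4r)\leq1/4$ and $\theta=a/(g+2ga/3)$. Lemma~\ref{lem.proj}(a) and Markov's inequality give
\[
\Pr[\|\Delta\|_1\geq\delta]\leq\Pr[\omega/2\geq a]\leq d\exp\Big(-\frac{Na^2}{2g(1+2a/3)}\Big).
\]
The claim follows because $32\cdot7/6<38$.
\end{proof}

\subsection{The asymptotic behaviour of PLS}

We return to the covariant measurement and $\rho=\Pi/r$. For $c\in[0,1]$, let $\epsilon(c)\in[0,1]$ solve the cut-off equation of \cite{SB,AKG},
\begin{equation}\label{eq.eps}
c\,\epsilon=\frac{2(1-c)}\pi\int_\epsilon^1(x-\epsilon)\sqrt{1-x^2}\,dx .
\end{equation}
The left side minus the right side is strictly increasing in $\epsilon$, non-positive at $0$ and non-negative at $1$. So the solution is unique and continuous in $c$, with $\epsilon(0)=1$ and $\epsilon(1)=0$.

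\begin{theorem}\label{th.pls}
Let $d\to\infty$ and $N/(r^2d)\to\infty$, with arbitrary ranks $1\leq r\leq d$. Write $\epsilon=\epsilon(r/d)$ and
\[
R_A=r^2+4r(d-r)\epsilon^2,\qquad
R_C=\frac{8(d-r)^2}\pi\int_\epsilon^1(x-\epsilon)^2\sqrt{1-x^2}\,dx .
\]
Then
\begin{align}
N\,\E\|\PLS-\rho\|_2^2&=R_A+2(r+1)(d-r)+R_C+o(rd),\label{eq.frob}\\
\sqrt N\,\E\|\PLS-\rho\|&\geq2\sqrt{d-r}\,\epsilon-o(\sqrt d),\label{eq.op}\\
\sqrt N\,\E\|\PLS-\rho\|_1&\geq4r\sqrt{d-r}\,\epsilon-o(r\sqrt d),\label{eq.tr}\\
\sqrt N\,\E D_B(\PLS,\rho)^2&=2r\sqrt{d-r}\,\epsilon+o(r\sqrt d).\label{eq.bures}
\end{align}
More precisely, $\sqrt N\,\E q=2\sqrt{d-r}\,\epsilon+o(\sqrt d)$ and
\begin{equation}\label{eq.bures2}
\E D_B(\PLS,\rho)^2=r\,\E q+\frac r{4N}\big(R_A+o(rd)\big).
\end{equation}
\end{theorem}

\begin{proof}
By passing to subsequences we may assume that $r/d\to c$. Put $t=q/s$, so that $0\leq t\leq\|W\|$ and
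\[
\frac Ts=\begin{pmatrix}A-t&B\\B^*&[C-t]_+\end{pmatrix}.
\]
The hypothesis says that $rs\to0$, and Theorem~\ref{th.ls} gives $\E\omega^4=O(s^4)$. By Lemma~\ref{lem.proj},
\begin{equation}\label{eq.close}
\E\|\Delta-T\|_2^2=o(rs^2),\qquad \E\|\Delta\|_2^2\leq\E\big(\|\Delta\|\,\|\Delta\|_1\big)=O(rs^2).
\end{equation}

\emph{The cut-off point.} Consider the non-decreasing function $F(u)=(ru-\Tr[C-u]_+)/d$. Since $\Tr\Delta=0$, we have $|\Tr T|\leq\sqrt d\,\|\Delta-T\|_2$. Hence \eqref{eq.blocks} and \eqref{eq.close} give
\[
F(t)=\frac{\Tr A-\Tr T/s}d\to0 .
\]
On the other hand, \eqref{eq.C} shows that for each fixed $u$,
\[
F(u)\to cu-(1-c)\int[\sqrt{1-c}\,x-u]_+\,w(x)\,dx .
\]
This limit is strictly increasing on $[0,2]$. By \eqref{eq.eps} it vanishes at $t_c=2\sqrt{1-c}\,\epsilon(c)$. As $F$ is monotone and $0\leq t\leq\|W\|\to2$, we conclude that $t\to t_c$. The first two moments of $t$ also converge, because $\E\|W\|^4$ is bounded. This proves the formula for $\E q$.

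\medskip
\emph{Frobenius risk.} By \eqref{eq.close}, $N\,\E\|\Delta\|_2^2=d\,\E\|T/s\|_2^2+o(rd)$. By \eqref{eq.blocks}, the two off-diagonal blocks contribute $2(r+1)(d-r)+o(rd)$, and the upper block contributes
\begin{equation}\label{eq.RA}
d\,\E\|A-t\|_2^2=d\,\E\big(\|A\|_2^2-2t\Tr A+rt^2\big)=R_A+o(rd).
\end{equation}
For the lower block $U=[C-t]_+$, Lemma~\ref{lem.proj}(a) gives
\[
\|U\|_2^2=\Tr[U(C-t)]\leq\Tr(UQ\Delta Q)/s\leq4r\|W\|\,(\|W\|-t).
\]
Thus $\|U\|_2^2/r$ is uniformly integrable. If $c>0$, then $t\to t_c$ and \eqref{eq.C}, with $f(x)=[x-t_c]_+^2$, give $d\,\E\|U\|_2^2=R_C+o(rd)$. If $c=0$, the same formula holds because both terms are $o(rd)$. Indeed $\|W\|-t\to0$ in this case, while \eqref{eq.eps} implies
\begin{equation}\label{eq.RC}
R_C\leq4r(d-r)\,\epsilon(1-\epsilon).
\end{equation}
Adding the blocks proves \eqref{eq.frob}.

\medskip
\emph{Operator norm and trace-norm risks.} Since $\E A=0$, Lemma~\ref{lem.proj}(b) gives
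\begin{equation}\label{eq.mass}
-\E\Tr(\Pi\Delta)=r\,\E q+O(r^3s^3).
\end{equation}
Now \eqref{eq.op} follows from $r\|\Delta\|\geq-\Tr(\Pi\Delta)$, and \eqref{eq.tr} from $\|\Delta\|_1\geq\Tr[(Q-\Pi)\Delta]=-2\Tr(\Pi\Delta)$.

\medskip
\emph{Bures risk.} Let $a_1,\dots,a_r$ be the eigenvalues of the upper block of $\Delta$. They satisfy $ra_j\geq-1$ and $|a_j|\leq\omega$. Uniformly for $x\geq-1$ we have $2-2\sqrt{1+x}=-x+x^2/4+O(|x|^3)$. Expanding as in \cite{AKG},
\[
D_B(\PLS,\rho)^2=\frac1r\sum_{j=1}^r\big(2-2\sqrt{1+ra_j}\,\big)
=-\Tr(\Pi\Delta)+\frac r4\|\Pi\Delta\Pi\|_2^2+O(r^3\omega^3).
\]
By \eqref{eq.close} and \eqref{eq.RA}, $N\,\E\|\Pi\Delta\Pi\|_2^2=R_A+o(rd)$. Together with \eqref{eq.mass} and $r^3s^3=o(r^2d/N)$, this proves \eqref{eq.bures2}. The second term of \eqref{eq.bures2} is $O(r^2s^2)=o(rs)$, so \eqref{eq.bures} follows.
\end{proof}

\emph{Comparison with \cite{AKG}.} Formulas \eqref{eq.frob}--\eqref{eq.bures} agree with those of \cite{AKG} up to the stated remainders. The second term of \eqref{eq.bures2} is the second order term found there. It is proved here as a correction to $r\,\E q$; we do not claim that it exceeds the error made by replacing $\E q$ with its limiting value.

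For $r=o(d)$ we have $\epsilon\to1$, and by \eqref{eq.RC},
\[
\E\|\PLS-\rho\|_2^2\sim\frac{(6r+2)d}N,\qquad \E D_B(\PLS,\rho)^2\sim2r\sqrt{\frac dN}.
\]
So the rate $6rd/N$ is exact for $1\ll r\ll d$. At fixed rank one must keep the additional $2d/N$, which is already present in the block formulas of \cite{AKG}.

For $r/d\to c$, the Bures risk in units of $d^{3/2}/\sqrt N$ tends to $2c\sqrt{1-c}\,\epsilon(c)$. This function is positive on $(0,1)$ and vanishes at both ends, which establishes the non-monotonic dependence on the rank.

\section{Conclusions}

We have derived the asymptotic risks of LS and PLS from two elementary facts. An outcome of the covariant measurement is the direction of a Gaussian vector with one lengthened coordinate, and the matrix $M$ removed by the truncation satisfies $\rho M=-\Delta M$. Both hold at finite sample size, so the sufficient conditions $N\gg d$ for LS and $N\gg r^2d$ for PLS come out of the proof without extra work.

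Lemma~\ref{lem.proj} does not depend on the measurement. For other designs, such as the Pauli bases, it reduces the asymptotic Frobenius and Bures risks of PLS to questions about the blocks of the LS error.

\end{document}
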